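\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{\bf Log-Determinant Estimation of Panel Regression Models without Weak Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study panel regressions with interactive fixed effects when the errors have a separable covariance whose cross-sectional and serial parts are both unknown and unrestricted. The estimator minimizes a log-determinant of the residual matrix jointly with a scale parameter. The loss is not convex, but we prove that the profiled objective has convex level sets for every data set, and that a simple iteration finds its minimizer from any starting value. For conditionally Gaussian errors the score obeys a bound that involves neither covariance matrix. This gives confidence sets that are valid in finite samples, for factors of any strength, and that need no standard error. With high-rank regressors, a bound on the average error variance alone yields the rate $\min(N,T)$. This rate is minimax optimal, and is the parametric rate when $N$ and $T$ are proportional. The estimator needs no number of factors and no penalty parameter. Up to a logarithm, the results extend to a class of non-separable and non-Gaussian errors.
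\\[4pt]
{\sc Keywords: Interactive Fixed Effects, Strong Dependence, Weak Factors, Log-Determinant, Finite-Sample Inference}
\end{abstract}

\section{Introduction}

We study the linear panel regression with interactive fixed effects,
\begin{equation}\label{model}
Y=\beta_0\cdot X+\Gamma_0+E,\qquad \beta\cdot X:=\sum_{k=1}^K\beta_kX_k,\qquad \rank(\Gamma_0)=R_0 .
\end{equation}
All matrices are $N\times T$, and we transpose if necessary so that $T\le N$. The outcome $Y$ and the regressors $X_k$ are observed. The matrix $\Gamma_0$ and its rank are unknown, and $\Gamma_0$ may be related to the regressors in any way. All probability statements are conditional on $X$ and $\Gamma_0$. We write $s_1(U)\ge s_2(U)\ge\cdots$ for the singular values of $U$, and $\|U\|_1$, $\|U\|_2$, $\|U\|_\infty$ for its nuclear, Frobenius and spectral norms. Also $\langle U,V\rangle:=\Tr(U'V)$.

Least squares estimation of \eqref{model} (Bai 2009; Moon and Weidner 2015) requires a number of factors and a non-convex minimization. Moon and Weidner (2026), henceforth MW, remove both requirements by minimizing $\|Y-\beta\cdot X\|_1$. They regard factors as outliers among the singular values, so that their estimator is a matrix version of least absolute deviations. Its rate is only $\sqrt T$. To reach $\sqrt{NT}$ they add a second stage, which needs strong factors and their number.

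The analogy with least absolute deviations suggests that more is possible. A median does not require the sample to split into regular points and outliers, and the sign test has a null distribution free of nuisance parameters. The theory of model \eqref{model}, in contrast, rests on such a split. Factors are separated from errors by the weak dependence condition
\begin{equation}\label{weak}
\|E\|_\infty=O_P(\sqrt N).
\end{equation}
This condition fails under long memory, unit roots and slowly decaying spatial correlation. Adding a few factors does not restore it. If $N=T$ and the rows of $E$ are independent Gaussian random walks, then $s_j(E)$ is of order $T^{3/2}/j$ for all $j\le T/2$.

We show that \eqref{weak} can be dropped. Our leading case is $E=AZB'$, where $Z$ is standard Gaussian and \emph{nothing} is assumed about $A$ and $B$. For a number $m$ determined by the regressors, we replace the nuclear norm by
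\begin{equation}\label{defN}
\mathcal N(U):=\inf_{\psi>0}\ \psi\,\det\!\big(\I+U'U/\psi^2\big)^{1/(2m)},
\end{equation}
and apply it to weighted residuals.

The first contribution is computational. The function $\mathcal N$ discounts large singular values more heavily than a convex loss can. Yet its first order condition, suitably scaled, is a strongly monotone equation in $\beta$, for all data and any number of regressors (Theorem~\ref{th:mono}). The computational advantage of MW is therefore kept.

The second contribution is a matrix counterpart of the sign test. At any fixed scale, the score evaluated at $AZB'$ has variance at most one, whatever $A$, $B$, $N$ and $T$ are. Each factor moves it by at most one (Theorem~\ref{th:score}). This yields finite-sample confidence sets with an explicit critical value.

The third contribution is the optimal rate (Theorem~\ref{th:main} and Corollary~\ref{cor:minimax}). If $N$ and $T$ are proportional and the average error variance is bounded, then both the estimation error and the diameter of the confidence set are of order $(R_0+1)/\sqrt{NT}$. Theorem~\ref{th:general} extends this, up to a logarithm, to sums of heteroskedastic and non-Gaussian components.

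The closest earlier result is that of Armstrong, Weidner and Zeleneev (2022). They obtain the rate $\min(N,T)$ and asymptotically valid bias-aware intervals for factors of any strength, given \eqref{weak} and an upper bound on $R_0$. We obtain the same rate without either, and we follow them in flattening the spectrum of the regressors and in adding an allowance for each factor. Zhu (2019) obtains the rate $\sqrt{NT}$ with weak factors and i.i.d.\ normal errors. Beyhum and Gautier (2019) remove the noise level from the nuclear norm penalty. The recent weak-factor theory of Chen and Freeman (2026) maintains \eqref{weak}. The specification $AZB'$, with bounded $\|A\|_\infty$ and $\|B\|_\infty$, is familiar from Onatski (2010) and Ahn and Horenstein (2013).

Even without factors, robust panel inference usually restricts one dimension through independence (Arellano 1987), mixing (Driscoll and Kraay 1998) or sparsity (Hornstein et al.\ 2019). With both covariance matrices free the Gaussian likelihood is unbounded, and in a square panel no invariant test can detect cross-sectional dependence (Hoff 2016). To our knowledge, the results below are new also for $R_0=0$.

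Several ingredients have a history. Fazel, Hindi and Boyd (2003) use the log-determinant as a surrogate for rank. Copas (1975) and Kent and Tyler (1991) show that estimating the scale makes Cauchy-type location likelihoods unimodal. Higgins (2021) projects the panel on the column space of the regressors. Leave-one-column-out arguments are standard in random matrix theory.

Section~\ref{sec:est} defines the estimator. Section~\ref{sec:main} treats separable Gaussian errors, Section~\ref{sec:ext} treats other errors, and Section~\ref{sec:conc} concludes. Proofs are in the appendix.

\section{The Log-Determinant Estimator}\label{sec:est}

\subsection{Objective Function}

For $\psi>0$ define
\[
n_\psi(U):=\sum_{r}\frac{s_r(U)^2}{s_r(U)^2+\psi^2},\qquad
\Phi_\psi(U):=\psi\,U(\psi^2\I+U'U)^{-1}.
\]
The first is a smooth count of the singular values above $\psi$. The second replaces each singular value $s$ by $s\psi/(s^2+\psi^2)$. Fix $m\in(0,T)$. If $\rank(U)>m$, the infimum in \eqref{defN} is attained at the unique solution $\psi(U)$ of $n_\psi(U)=m$, and we set
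\[
\Phi(U):=\Phi_{\psi(U)}(U),\qquad \Psi(U):=\psi(U)\,\Phi(U).
\]
If $\rank(U)\le m$ we set $\psi(U)$, $\Phi(U)$ and $\Psi(U)$ to zero. The matrix $\Psi(U)$ is a trimmed residual: it nearly preserves small singular values and nearly removes large ones.

Let $L$ and $Q$ be $N\times N$ and $T\times T$ weight matrices that depend only on $X$. Write $\wt U:=LUQ$ for any $U$, and $U_\beta:=\wt Y-\beta\cdot\wt X$. We assume throughout that $\wt X_1,\dots,\wt X_K$ are linearly independent, and we let $d>0$ satisfy
\begin{equation}\label{defd}
\|\alpha\cdot\wt X\|_2^2\ \ge\ d\,\|\alpha\cdot\wt X\|_\infty^2\qquad\text{for all }\alpha\in\R^K .
\end{equation}
Thus $d\le T$ is an effective rank of the regressors. The estimator is
\[
\wh\beta:=\argmin_{\beta\in\R^K}\ \mathcal N(U_\beta).
\]
Let $W_1,\dots,W_K$ be an orthogonal basis of the span of the $\wt X_k$, with $\|W_k\|_2^2=d$. By \eqref{defd}, $\|a\cdot W\|_\infty\le1$ for every unit vector $a$. The score is the $K$-vector
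\[
S(\beta):=\big(\langle W_k,\Phi(U_\beta)\rangle\big)_{k\le K}.
\]

\subsection{Monotonicity and Computation}

\begin{theorem}\label{th:mono}
\begin{itemize}
\item[(i)] For all $N\times T$ matrices $U$ and $D$,
\[
\langle D,\Psi(U+D)-\Psi(U)\rangle\ge\tfrac12\|D\|_2^2-m\|D\|_\infty^2,\qquad
\|\Psi(U+D)-\Psi(U)\|_2\le2\|D\|_2 .
\]
\item[(ii)] Let $\mu:=1/2-m/d>0$. Along every line in $\R^K$ the function $\mathcal N(U_\beta)$ is first strictly decreasing and then strictly increasing. It has a unique minimizer $\wh\beta$, which is the only solution of $S(\beta)=0$.
\item[(iii)] Let $\mu>0$, and let $b(\beta)$ be the coefficient in the pooled OLS regression of $\Psi(U_\beta)$ on $\wt X_1,\dots,\wt X_K$. From any starting value, the update $\beta\mapsto\beta+(\mu/4)\,b(\beta)$ multiplies $\|(\beta-\wh\beta)\cdot\wt X\|_2^2$ by at most $1-\mu^2/4$.
\end{itemize}
\end{theorem}

The theorem is deterministic. Each update needs one singular value decomposition, and the contraction factor does not depend on the sample size, on $K$ or on $Y$.

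\begin{remark}\rm
The threshold $d/2$ matches the limit of identification. Let $K=1$, $L=\I$ and $Q=[(X'X)^\dagger]^{1/2}$. We may then take $d=\rank(X)$ and $m=d/2-1/4$. If $E=0$ and $2R_0<\rank(X)$, then $\Psi(U_{\beta_0})=0$, so $\wh\beta=\beta_0$. If $2R_0\ge\rank(X)$, then $X$ is a difference of two matrices of rank at most $R_0$, and no method recovers $\beta_0$ for all such matrices.
\end{remark}

From now on $m=d/4$.

\subsection{Choice of Weights}

Let $\P_X$ be the projector on the column span of $[X_1,\dots,X_K]$. The \emph{default weights} are
\[
L=\P_X,\qquad Q=\Big(\sum_kX_k'X_k+\theta\,\I\Big)^{-1/2},\qquad \theta=\frac1T\sum_k\|X_k\|_2^2,
\]
with $d$ the smallest eigenvalue of the Gram matrix $(\langle\wt X_k,\wt X_l\rangle)$. By Cauchy--Schwarz, $\|\alpha\cdot\wt X\|_\infty\le\|\alpha\|$, so \eqref{defd} holds. Nothing is left for the user to choose. For rates, but not for coverage, we use the following condition.

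\begin{assumption}[\bf High-Rank Regressors]\label{ass:X}
The default weights are used. For constants $c_1,c_2>0$ we have $\|\alpha\cdot X\|_1\ge c_1T\sqrt N$ for all unit vectors $\alpha$, and $\sum_k\|X_k\|_2^2\le c_2NT$.
\end{assumption}

For $K=1$ the lower bound is implied by condition (iv) of Theorem 3 in MW. The regressors may contain strong factors, including those of $\Gamma_0$. Low-rank controls can be absorbed into $\Gamma_0$. We have $\|\alpha\cdot X\|_1\le\|\alpha\cdot\wt X\|_2\|Q^{-1}\|_2$, $\|Q^{-1}\|_2^2=2\theta T$ and $\theta T\ge\|X_1\|_1^2/T$. The assumption therefore gives
\begin{equation}\label{dtheta}
d\ge\frac{c_1^2}{2c_2}\,T,\qquad \|Q\|_\infty^{-2}\ge\theta\ge c_1^2N .
\end{equation}

\section{Estimation and Inference with Unrestricted Covariance Matrices}\label{sec:main}

\begin{assumption}[\bf Separable Errors]\label{ass:E}
$E=AZB'$, where $A$ is $N\times N$ and $B$ is $T\times T$. Conditional on $A$ and $B$, the entries of $Z$ are i.i.d.\ standard normal.
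\end{assumption}

The matrices $A$ and $B$ may be singular or random, and may depend on $X$ and $\Gamma_0$. No ordering of units or periods is used. Heavy tails that arise from random unit and period volatilities are included.

\subsection{A Bound on the Score}

\begin{theorem}\label{th:score}
Let Assumption~\ref{ass:E} hold.
\begin{itemize}
\item[(i)] For every non-random matrix $W$ and every $\psi>0$, $\ \E\langle W,\Phi_\psi(E)\rangle^2\le\|W\|_\infty^2$.
\item[(ii)] There is a random variable $\zeta\ge0$ with
\[
\|S(\beta_0)\|\le R_0+\zeta,\qquad \E\zeta^2\le K(2R_0+5).
\]
\end{itemize}
\end{theorem}

Part (i) is stronger than what symmetry gives. For $\|W\|_\infty=1$ the statistic can be as large as $T/2$, and changing the signs of columns only bounds its variance by $T/4$. The Gaussian Poincar\'e inequality, applied directly, gives a bound that grows with $\|A\|_\infty\|B\|_\infty$. Our proof shows that the contributions of the $T$ columns are dominated in mean by weights that sum to at most one. Part (ii) accounts for the factors and for the estimated scale.

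\subsection{Confidence Sets and Convergence Rate}

For an integer $R\ge0$ and $\delta\in(0,1)$ let
\[
\mathcal C_R:=\{\beta:\|S(\beta)\|\le c_R\},\qquad c_R:=R+\sqrt{K(2R+5)/\delta}.
\]
Let $\tau_j(U)$ be the Frobenius distance from $U$ to the matrices of rank at most $j$. We measure the size of the errors by
\[
v^2:=T^{-2}\,\E\,\tau_{d/16}(\P_XE)^2 .
\]

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:E} hold and let $R\ge R_0$.
\begin{itemize}
\item[(i)] For all $N$ and $T$, $\ \Pr(\beta_0\in\mathcal C_R)\ge1-\delta$.
\item[(ii)] If Assumption~\ref{ass:X} holds and $R_0\le d/16$, then
\[
\E\|\wh\beta-\beta_0\|\le C\,\frac{(R_0+1)\,v}{\sqrt{NT}} .
\]
\item[(iii)] If Assumption~\ref{ass:X} holds and $c_R\le d/24$, then
$\ \E\sup_{\beta\in\mathcal C_R}\|\beta-\wh\beta\|\le C\,c_R\,v/\sqrt{NT}$.
\end{itemize}
The constant $C$ depends only on $K$, $c_1$ and $c_2$.
\end{theorem}

The theorem does not restrict the size or the directions of the factors, and $R_0$ may grow. The estimator does not use $R$. If no bound on $R_0$ is available, then $\{(\beta,R):\beta\in\mathcal C_R\}$ is a joint confidence set for $(\beta_0,R_0)$. It reports how many factors it would take to explain away a given effect.

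Let $\sigma^2:=\E\|E\|_2^2/(NT)$ be the average error variance. We always have $v\le\sigma\sqrt{N/T}$. For non-random $A$ and $B$, removing the leading singular directions of $B$ also gives
\[
v\le\frac{\|\P_XA\|_2}{\sqrt T}\cdot\frac{\tau_{d/16}(B)}{\sqrt T}.
\]
For bounded $R_0$, the rate is therefore $\sqrt{NT}$ in each of the following cases.
\begin{itemize}
\item[(a)] $N/T$ and $\sigma$ are bounded. Both correlation matrices are arbitrary.
\item[(b)] $\|A\|_\infty$ and $\|B\|_2^2/T$ are bounded. The serial correlation and $N/T$ are arbitrary. Here we use $\rank(\P_X)\le KT$.
\item[(c)] $N/T$ and $\|A\|_2^2/N$ are bounded, and the errors are random walks over time. Here $s_r(B)=O(T/r)$, so $\tau_{d/16}(B)^2=O(T)$ although $\sigma$ may diverge.
\end{itemize}
The same estimator and the same critical value serve in all three cases.

\subsection{Optimality}

\begin{proposition}\label{prop:lower}
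Let $K=1$, $1\le J\le T$ and $w>0$. There are non-random $A_j,B_j$ such that $E=\sum_{j\le J}A_jZ_jB_j'$, with independent standard Gaussian $Z_j$, satisfies $\E\|E\|_2^2\le w^2T^2$ and has the following property. Even if $\Gamma_0=0$ and the law of $E$ are known, every estimator $\check\beta$ has
\[
\sup_{\beta_0}\E|\check\beta-\beta_0|\ge\frac{w\sqrt{J/\pi}}{\|X\|_2}.
\]
\end{proposition}

These errors have $v\le w$. With $J=1$, the factor $v/\sqrt{NT}$ in Theorem~\ref{th:main} thus cannot be improved for any design that satisfies Assumption~\ref{ass:X}. Taking $w=\bar\sigma\sqrt{N/T}$ gives the following.

\begin{corollary}\label{cor:minimax}
Let $K=1$, let Assumption~\ref{ass:X} hold, and fix $R$ with $R\le d/16$. Consider all $\beta_0$, all $\Gamma_0$ of rank at most $R$, and all errors that satisfy Assumption~\ref{ass:E} with $\sigma\le\bar\sigma$. The minimax mean absolute error is of exact order $\bar\sigma/\min(N,T)$. It is attained by $\wh\beta$, which uses neither $R$ nor $\bar\sigma$.
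\end{corollary}

\section{Non-Separable and Non-Gaussian Errors}\label{sec:ext}

Some structure on the errors is needed: if $E=\xi X_1$ for a standard normal scalar $\xi$, then no estimator is consistent. Exact separability and normality, however, are not needed. We call a random array $V$ \emph{$\kappa$-regular} if $V$ and $-V$ have the same law and ${\rm Var}\,g(V)\le\kappa\,\E\|\nabla g(V)\|^2$ for all smooth $g$. Examples are centered Gaussian arrays whose covariance has spectral norm at most $\kappa$, and, for suitable $\kappa$, bounded linear filters of independent centered uniform, logistic or Laplace variables.

\begin{assumption}\label{ass:M}
$E=\sum_{j=1}^JA_j(Z_j+V_j)B_j'$. Conditional on the square matrices $A_j$ and $B_j$, the $Z_j$ are independent standard Gaussian matrices, and $V=(V_1,\dots,V_J)$ is $\kappa$-regular and independent of them.
\end{assumption}

Each component may have its own unrestricted dependence in both dimensions. The array $Z_j+V_j$ can be non-Gaussian. It can also be any centered Gaussian array whose $NT\times NT$ covariance matrix has eigenvalues in $[1,1+\kappa]$.

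\begin{theorem}\label{th:general}
\begin{itemize}
\item[(i)] Under Assumption~\ref{ass:M} there is an absolute constant $C$ such that, with probability at least $1-\delta$,
\[
\|S(\beta_0)\|\le R_0+C\sqrt{KJ(1+\kappa)}\,\log(2KJN/\delta).
\]
If also Assumption~\ref{ass:X} holds, $K$ is fixed and $R_0\le d/16$, then
\[
\|\wh\beta-\beta_0\|=O_P\Big(\big[R_0+\sqrt{J(1+\kappa)}\log(2JN)\big]\frac{v}{\sqrt{NT}}\Big).
\]
\item[(ii)] If $E$ itself is $\kappa$-regular, Assumption~\ref{ass:X} holds and $R_0\le d/16$, then
$\E\|\wh\beta-\beta_0\|\le C(R_0+1)\sqrt{\kappa/(NT)}$, where $C$ depends only on $K$, $c_1$ and $c_2$.
\end{itemize}
\end{theorem}

The bound in (i) can serve as a critical value, and the diameter bound of Theorem~\ref{th:main}(iii) then applies with it in place of $c_R$. By Proposition~\ref{prop:lower}, the factor $\sqrt J$ is necessary for $J\le T$. Part (ii) shows that weakly dependent errors need no Gaussian component and cost no logarithm, for any ratio $N/T$.

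\section{Conclusions}\label{sec:conc}

Treating factors as outliers in the singular value spectrum, as MW propose, can be carried far enough that no spectral gap between factors and errors is needed. A single minimization with convex level sets gives a rate-optimal estimator. Its score gives finite-sample inference when neither covariance matrix is restricted.

The results have limits. They require strictly exogenous regressors and symmetric errors, and they do not cover coefficients of low-rank regressors. The critical value comes from Chebyshev's inequality and is conservative, and we have not derived a limit distribution. We do not know whether the logarithm or the Gaussian component in Theorem~\ref{th:general}(i) can be removed.

\appendix
\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\subsection{Proofs for Section~\ref{sec:est}}

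\begin{proof}[\bf Proof of Theorem~\ref{th:mono}]
\underline{Part (i).} The map $\Psi$ is smooth where the rank exceeds $m$. If $\rank(U)\le m$, then $n_\epsilon(U)<m$ for every $\epsilon>0$, so $\psi<\epsilon$ near $U$. Since $\|\Psi\|_\infty\le\psi/2$, the map $\Psi$ is continuous everywhere. We may therefore assume $\rank(U)=T$. The segment from $U$ to $U+D$ then has full rank except at finitely many points. It suffices to prove both inequalities for the derivative $\dot\Psi$ in direction $D$ at a point of full rank.

Rescale so that $\psi(U)=1$, append zero columns to make all matrices square, and rotate so that $U={\rm diag}(\tan\vartheta_i)$ with $\vartheta_i\in[0,\pi/2)$. Put $h_i=\cos^2\vartheta_i$, $\phi_i=\sin\vartheta_i\cos\vartheta_i$, $H={\rm diag}(h_i)$ and $\omega=\sum_i\phi_i^2$. Then $\Phi={\rm diag}(\phi_i)$ and $\sum_i(1-h_i)=m$. Let $x=\langle D,\Phi H\rangle$ and $y=\langle D,\Phi(\I-H)\rangle$. Differentiating $n_\psi(U)=m$ gives $\dot\psi=x/\omega$. Differentiating $\Psi=\psi^2U(\psi^2\I+U'U)^{-1}$ then gives
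\[
\dot\Psi=HDH-\Phi D'\Phi+(2x/\omega)\,\Phi(\I-H).
\]
The map $D\mapsto HDH-\Phi D'\Phi$ is self-adjoint, with eigenvalues of the form
\[
h_ih_j\pm\phi_i\phi_j=\cos\vartheta_i\cos\vartheta_j\cos(\vartheta_i\mp\vartheta_j)\in[-1,1].
\]
Also $2\|\Phi H\|_2\|\Phi(\I-H)\|_2\le\sum_i\phi_i^2[h_i^2+(1-h_i)^2]\le\omega$. Hence $\|\dot\Psi\|_2\le2\|D\|_2$.

For the lower bound, use $2xy\ge-(x-y)^2/2$ and $x-y=\sum_iD_{ii}\phi_i\cos2\vartheta_i$. By Cauchy--Schwarz,
\[
\langle D,\dot\Psi\rangle\ge\sum_{i,j}D_{ij}^2(h_ih_j-\phi_i\phi_j)-\frac12\sum_iD_{ii}^2\cos^22\vartheta_i .
\]
Now apply the identity
\[
h_ih_j-\phi_i\phi_j=\tfrac12(h_i+h_j-1)+\tfrac12\cos^2(\vartheta_i+\vartheta_j).
\]
Its last term is non-negative, and for $i=j$ it cancels the sum that is subtracted. Every row and column of $D$ has norm at most $\|D\|_\infty$, so
\[
\langle D,\dot\Psi\rangle\ge\frac12\sum_{i,j}D_{ij}^2\big[1-(1-h_i)-(1-h_j)\big]\ge\frac12\|D\|_2^2-m\|D\|_\infty^2 .
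\]

\underline{Parts (ii) and (iii).} For $D=\alpha\cdot\wt X$ the lower bound in (i) is at least $\mu\|D\|_2^2$. An update with step $\eta$ thus multiplies the squared distance between two fitted values $\beta\cdot\wt X$ by at most $1-2\eta\mu+4\eta^2$. For $\eta=\mu/4$ this is $1-\mu^2/4$. So the update has a unique fixed point, which is the unique zero of $S$.

The function $\mathcal N$ is continuous. It is smooth where the rank exceeds $m$, and upper semicontinuous everywhere as an infimum of continuous functions. Moreover $\mathcal N^{2m}\ge e_m$, with equality if the rank is at most $m$. Here $e_m$ is the $m$th elementary symmetric function of the squared singular values, read as zero if $m$ is not an integer.

Consider a line $U_{\beta+t\alpha}=U_\beta-tD$. Since $\rank(D)\ge d>m$, the rank exceeds $m$ for all but finitely many $t$. At those $t$ the envelope theorem gives
\[
\frac{d}{dt}\log\mathcal N(U_\beta-tD)=\frac{-\langle D,\Psi(U_\beta-tD)\rangle}{m\,\psi(U_\beta-tD)^2}.
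\]
The numerator is continuous and increases with slope at least $\mu\|D\|_2^2$, so it changes sign exactly once. On any line through the fixed point it does so at that point. The fixed point is therefore the unique minimizer.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}

Let $P(U)$ be the orthogonal projector on the graph $\{(x,Ux):x\in\R^T\}$, so that
\[
P(U)=\binom{\I}{U}(\I+U'U)^{-1}(\I,\ U').
\]
With $M_W=\left(\begin{smallmatrix}0&W'\\W&0\end{smallmatrix}\right)$ and $M_\circ=\left(\begin{smallmatrix}0&0\\0&\I\end{smallmatrix}\right)$ we have
\begin{equation}\label{graph}
\langle W,\Phi_\psi(U)\rangle=\tfrac12\Tr[M_WP(U/\psi)],\qquad n_\psi(U)=\Tr[M_\circ P(U/\psi)].
\end{equation}

\begin{lemma}\label{lem:rank}
Let $\|W\|_\infty\le1$. Adding a matrix of rank at most $R$ to $U$ changes each of $\langle W,\Phi_\psi(U)\rangle$ and $n_\psi(U)$ by at most $R$.
\end{lemma}

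\begin{proof}
The two graphs have dimension $T$ and share a subspace of dimension at least $T-R$. The change in $P$ is thus a difference of two projectors of rank at most $R$. Now use \eqref{graph}, $\|M_W\|_\infty\le1$ and $0\le M_\circ\le\I$.
\end{proof}

Applying the lemma to $a\cdot W$ for unit vectors $a$, at $\psi=\psi(U_{\beta_0})$, gives
\begin{equation}\label{zeta}
\|S(\beta_0)\|\le R_0+\zeta,\qquad
\zeta^2:=\sum_k\sup\big\{\langle W_k,\Phi_\psi(\wt E)\rangle^2:\ |n_\psi(\wt E)-m|\le R_0\big\}.
\end{equation}
An empty supremum is zero. If $\psi(U_{\beta_0})=0$ the bound is trivial.

\begin{lemma}\label{lem:column}
Let $z$ be a standard normal vector, $\Sigma$ a positive semidefinite matrix and $\xi$ a vector. Put $\Delta=1+z'\Sigma z$ and $x=\xi'z/\Delta$. Then
$\Tr(\Sigma)\,\E x^2\le\E\|\xi-x\Sigma z\|^2$.
\end{lemma}

\begin{proof}
Take $\Sigma={\rm diag}(q_i)$. By sign symmetry both sides are diagonal quadratic forms in $\xi$, so we may let $\xi$ be the first unit vector. Put
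\[
a=1+\sum_{i>1}q_iz_i^2,\qquad \nu=\sum_{i>1}q_i,\qquad \eta=\sum_{i>1}q_i^2z_i^2 .
\]
The claim becomes $(q_1+\nu)\,\E[z_1^2/\Delta^2]\le\E[(a^2+\eta z_1^2)/\Delta^2]$. Gaussian integration by parts in $z_i$, $i>1$, gives
\[
\nu\,\E[z_1^2/\Delta]=\E[(a-1)z_1^2/\Delta]+2\,\E[\eta z_1^2/\Delta^2].
\]
Since $\eta\le\nu(\Delta-1)$, we have $\nu/\Delta^2\le\nu/\Delta-\eta/\Delta^2$. Therefore
\[
\nu\,\E[z_1^2/\Delta^2]\le\E[(a-1)z_1^2/\Delta]+\E[\eta z_1^2/\Delta^2].
\]
Let $\E_1$ integrate over $z_1$ only. Integration by parts gives $\E_1[z_1^2/\Delta]+\E_1[q_1z_1^2/\Delta^2]=a\,\E_1\Delta^{-2}$. Since $a\ge1$, it follows that $(a-1)\E_1[z_1^2/\Delta]+\E_1[q_1z_1^2/\Delta^2]\le a^2\E_1\Delta^{-2}$. Together with the last display this proves the claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:score}]
Condition on $A$ and $B$. The matrix $\wt E$ has the same form as $E$, so we drop the tilde. Let $\|W\|_\infty\le1$. Multiplying $E$ and $W$ on the right by an orthogonal matrix, we may assume that $E$ has independent columns $u_t=b_tAz_t$, with scalars $b_t$ and standard normal $z_t$. We may also assume $A\neq0$.

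Let $w_t$ be column $t$ of $W$, and let $x_t$ be its inner product with column $t$ of $\Phi_\psi(E)$. Then $F:=\langle W,\Phi_\psi(E)\rangle=\sum_tx_t$. Changing the sign of $u_t$ changes the sign of $x_t$, and leaves the other $x_s$ and all singular values unchanged. Hence
\begin{equation}\label{orth}
\E[\chi F^2]=\sum_t\E[\chi x_t^2]\qquad\text{for every bounded function $\chi$ of the singular values.}
\end{equation}

\underline{Part (i).} Absorb $\psi$ into $A$. Let $G=(\I+EE')^{-1}$, and let $G_t$ be the same matrix with $u_t$ set to zero. Condition on the other columns, and put $\Sigma=b_t^2A'G_tA$ and $\xi=b_tA'G_tw_t$. The Sherman--Morrison formula gives
\[
x_t=w_t'Gu_t=\frac{\xi'z_t}{1+z_t'\Sigma z_t},\qquad b_tA'Gw_t=\xi-x_t\Sigma z_t .
\]
Let $\E_t$ integrate over $z_t$. Lemma~\ref{lem:column} and $G\le G_t$ yield
\begin{equation}\label{weights}
\E_tx_t^2\le\E_t\pi_t,\qquad \pi_t:=\frac{\|A'Gw_t\|^2}{\Tr(A'GA)},\qquad
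\sum_t\pi_t\le\frac{\Tr(A'G^2A)}{\Tr(A'GA)}\le1 .
\end{equation}
If $b_t=0$ the first inequality is trivial. With \eqref{orth} we obtain $\E F^2\le1$.

\underline{Part (ii).} Regard $F$, $n=n_\psi(E)$ and $\omega=\|\Phi_\psi(E)\|_2^2$ as functions of $\log\psi$. Dots and integrals refer to this variable. Direct differentiation gives $\dot n=-2\omega$ and $\|\dot\Phi_\psi\|_2^2\le\omega$. The sign argument applies to $\dot F$ as well, and $\|w_t\|\le1$. So for $\chi\ge0$ as in \eqref{orth},
\begin{equation}\label{crude}
\E[\chi F^2]\le\E[\chi\omega],\qquad \E[\chi\dot F^2]\le\E[\chi\omega].
\end{equation}
Let $\rho=R_0+1/2$. Let $\mathcal I$ and $\mathcal I^+$ be the random intervals on which $|n-m|\le\rho$ and $|n-m|\le\rho+1$. Then $\int_{\mathcal I}\omega\le\rho$ and $\int_{\mathcal I^+}\omega\le\rho+1$. If $\mathcal I$ is non-empty and bounded, then $\int_{\mathcal I}\omega=\rho$. If it is unbounded, then $\inf_{\mathcal I}F^2=0$, because $F$ vanishes as $\psi\to0$ and as $\psi\to\infty$. In all cases,
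\begin{equation}\label{sob}
\sup_{\mathcal I}F^2\le\frac1\rho\int_{\mathcal I}\omega F^2+\int_{\mathcal I}(F^2+\dot F^2).
\end{equation}
By \eqref{crude}, the second integral has mean at most $2\rho$.

For the first, fix $\psi$ and compute $n^{(t)}$ and $\omega^{(t)}$ with $u_t$ set to zero. The singular values of the two matrices interlace. The summand of $n$ rises from $0$ to $1$, while the summand of $\omega$ rises from $0$ to $1/4$ and then falls to $0$. Hence $0\le n-n^{(t)}\le1$ and $|\omega-\omega^{(t)}|\le1/4$. The variable
\[
\chi_t:=\mathbf 1\{m-\rho-1\le n^{(t)}\le m+\rho\}\,(\omega^{(t)}-\tfrac14)_+
\]
does not depend on $z_t$, and $\mathbf 1_{\mathcal I}\,(\omega-\frac12)\le\chi_t\le\mathbf 1_{\mathcal I^+}\,\omega$. By \eqref{orth}, \eqref{weights} and \eqref{crude},
\[
\E[\mathbf 1_{\mathcal I}\,\omega F^2]\le\sum_t\E[\chi_t\pi_t]+\tfrac12\E[\mathbf 1_{\mathcal I}F^2]
\le\E[\mathbf 1_{\mathcal I^+}\omega]+\tfrac12\E[\mathbf 1_{\mathcal I}\,\omega].
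\]
The integral of the right side is at most $\rho+1+\rho/2$. So \eqref{sob} has mean at most $3/2+1/\rho+2\rho\le2R_0+5$. Summing over $k$ in \eqref{zeta} completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:main}]
Part (i) follows from Theorem~\ref{th:score}(ii) and Chebyshev's inequality.

For every $U$ with $\psi(U)>0$ we have $d/4=n_{\psi(U)}(U)\le d/8+\tau_{d/8}(U)^2/\psi(U)^2$. Thus $\psi(U)\le\sqrt{8/d}\,\tau_{d/8}(U)$. By Theorem~\ref{th:mono}(i) and $S(\wh\beta)=0$, every $\beta$ satisfies
\begin{equation}\label{basic}
\|(\beta-\wh\beta)\cdot\wt X\|_2\le\frac{4}{\sqrt d}\,\psi(U_\beta)\|S(\beta)\|\le\frac{12}d\,\tau_{d/8}(U_\beta)\|S(\beta)\| .
\end{equation}
For the default weights and $R_0\le d/16$,
\begin{equation}\label{convert}
\|\alpha\|\le d^{-1/2}\|\alpha\cdot\wt X\|_2,\qquad
\tau_{d/8}(U_{\beta_0})\le\theta^{-1/2}\,\tau_{d/16}(\P_XE).
\end{equation}
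Take $\beta=\beta_0$. Cauchy--Schwarz and Theorem~\ref{th:score}(ii) give
\[
\E\|\wh\beta-\beta_0\|\le12\,d^{-3/2}\theta^{-1/2}\,Tv\,\big[R_0+\sqrt{K(2R_0+5)}\big],
\]
and (ii) follows from \eqref{dtheta}.

For (iii), note that $\tau_{d/8}$ is $1$-Lipschitz in the Frobenius norm. For $\beta\in\mathcal C_R$ and $c_R\le d/24$, \eqref{basic} therefore gives $\|(\beta-\wh\beta)\cdot\wt X\|_2\le24\,c_R\,\tau_{d/8}(U_{\wh\beta})/d$. We always have $\|S\|\le\sqrt d\,\|\Phi\|_2\le\sqrt{dm}=d/2$. So \eqref{basic} at $\beta_0$ also gives $\tau_{d/8}(U_{\wh\beta})\le7\,\tau_{d/8}(U_{\beta_0})$. Conclude with \eqref{convert} and \eqref{dtheta}. This argument does not use the law of $E$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:lower}]
Rotate so that $X$ is diagonal with entries $s_r\ge0$. Split $\{1,\dots,T\}$ into $J$ blocks of size at most $2T/J$. Let $A_j$ and $B_j$ be diagonal, with entries $\sqrt{\lambda s_r}$ on block $j$ and zero elsewhere, where $\lambda^2=w^2TJ/(2\|X\|_2^2)$. By Cauchy--Schwarz, $\E\|E\|_2^2\le2\lambda^2T\|X\|_2^2/J=w^2T^2$. The ratios $Y_{rr}/s_r$ with $s_r>0$ are at most $T$ independent normal variables with mean $\beta_0$ and variance $\lambda^2$. The other entries are independent of them and do not involve $\beta_0$. The minimax mean absolute error for a normal mean is then at least $\sqrt{2/\pi}\,\lambda/\sqrt T$.
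\end{proof}

\subsection{Proofs for Section~\ref{sec:ext}}

In the next three lemmas, $C$ denotes absolute constants and $M$ is a symmetric matrix with $\|M\|_\infty\le1$. We read $0/0$ as $0$.

\begin{lemma}\label{lem:vector}
Let $y=y_0+\Lambda z$ be almost surely non-zero, with $z$ standard normal, and let $\Pi=yy'/\|y\|^2$. For every vector $\xi$,
\[
\big(\E[\xi'z\,\Tr(M\Pi)]\big)^2\le C\,\E\frac{\|(\I-\Pi)\Lambda\xi\|^2}{\|(\I-\Pi)\Lambda\|_2^2}.
\]
\end{lemma}

\begin{proof}
Let $\Omega=\E yy'$. If $\Lambda=0$ or $\rank(\Omega)=1$, then $\Pi$ is constant and the left side is zero. Otherwise we compare both sides with $\|\Lambda\xi\|^2/\Tr\Omega$.

\underline{Left side.} Let $F(y)=y'My/\|y\|^2$. The expectation on the left is the derivative of $\E F(y+\epsilon\Lambda\xi)$ at $\epsilon=0$. Choose coordinates in which $\Lambda\Lambda'$ is diagonal, with its largest entry $\lambda^2$ first. Then $y=(y_{0,1}+\lambda g,\,w)$, where $g$ is a standard normal scalar independent of $w$. Partitioning $M$ accordingly,
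\[
F(y_1,w)=M_{11}+{\rm Re}\,\frac{\gamma(w)}{y_1+i\|w\|},\qquad
\gamma(w)=2M_{12}w+i\,\frac{w'(M_{22}-M_{11}\I)w}{\|w\|}.
\]
The function $\gamma$ is $C$-Lipschitz and $\gamma(0)=0$. Averaging over $g$ gives
\[
\bar F(x,w):=\E F(x+\lambda g,w)=M_{11}+{\rm Re}\,[\gamma(w)\,h(x+i\|w\|)],\qquad
h(u)=-i\int_0^\infty e^{iut-\lambda^2t^2/2}dt .
\]
For ${\rm Im}\,u\ge0$ the integral gives $|h|\le C/\lambda$ and $|h'|\le C/\lambda^2$. Integrating by parts once and twice gives $|h|\le C/|u|$ and $|h'|\le C/|u|^2$. So $\bar F$ is Lipschitz, with local constant at most $C(\lambda^2+x^2+\|w\|^2)^{-1/2}$. The derivative in question is therefore at most $C\|\Lambda\xi\|\,\E\eta^{-1}$ in absolute value, where $\eta=(\lambda^2+y_{0,1}^2+\|w\|^2)^{1/2}$.

Now $\eta\ge\lambda$, and ${\rm Var}\,\eta\le\lambda^2$ by the Gaussian Poincar\'e inequality. Hence $\Tr\Omega=\E\eta^2\le2(\E\eta)^2$ and
\[
\E\frac1\eta\le\frac1{\E\eta}+\frac{\E|\eta-\E\eta|}{\lambda\,\E\eta}\le\frac2{\E\eta}.
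\]
The left side of the lemma is thus at most $C\|\Lambda\xi\|^2/\Tr\Omega$.

\underline{Right side.} The ratio equals $p/q$, where $p=\|y\|^2\|\Lambda\xi\|^2-(y'\Lambda\xi)^2$ and $q=\|y\|^2\|\Lambda\|_2^2-\|\Lambda'y\|^2$. Let $\Delta=\Tr\Omega-\|\Omega\|_\infty>0$. Then $\E p\ge\Delta\|\Lambda\xi\|^2$. Since $\Lambda\Lambda'\le\Omega$,
\[
\E q=\Tr\{\Lambda\Lambda'[(\Tr\Omega)\I-\Omega]\}\le(\Tr\Omega)^2-\Tr(\Omega^2)\le2\Delta\Tr\Omega .
\]
The variable $p$ is the squared norm of a Gaussian vector, so $\E p^2\le3(\E p)^2$. H\"older's inequality then gives $(\E\sqrt p)^2\ge\E p/3$. Cauchy--Schwarz gives $(\E\sqrt p)^2\le\E[p/q]\,\E q$. Hence $\E[p/q]\ge\|\Lambda\xi\|^2/(6\Tr\Omega)$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $f(Z)=\Tr[MP(U+AZB')]$, with non-random $U,A,B$ and standard Gaussian $Z$. Then $\|\E[Zf(Z)]\|_2\le C$.
\end{lemma}

\begin{proof}
By continuity we may assume that $B$ is invertible. Take a singular value decomposition $\E[Zf]=\sum_{t\le T}\sigma_t\xi_to_t'$. The vectors $z_t=Zo_t$ are independent standard normal, and $\sigma_t=\E[\xi_t'z_tf]$. The graph of $U+AZB'$ has the basis
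\[
a_t=\binom{\I}{U}(B')^{-1}o_t+\bar Az_t,\qquad \bar A=\binom0A,\qquad t\le T .
\]
Let $P$ be the projector on the graph, and $P_t$ the projector on the span of the $a_s$, $s\ne t$. Condition on those vectors and apply Lemma~\ref{lem:vector} to $y=(\I-P_t)a_t$, with $\Lambda=(\I-P_t)\bar A$. We have $P=P_t+\Pi$ and $(\I-\Pi)\Lambda=(\I-P)\bar A$. By Jensen's inequality,
\[
\sigma_t^2\le C\,\E\frac{\|(\I-P)\bar A\xi_t\|^2}{\|(\I-P)\bar A\|_2^2}.
\]
The $\xi_t$ are orthonormal, so these ratios sum to at most one.
\end{proof}

\begin{lemma}\label{lem:conc}
Under Assumption~\ref{ass:M} with non-random $A_j,B_j$, the variable $\Tr[MP(E)]$ is within $C\sqrt{J(1+\kappa)}\log(2JN/\delta)$ of its mean with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Write the variable as $f(V+Z)$, where $Z=(Z_1,\dots,Z_J)$. Let $f_s(x)=\E f(x+\sqrt sZ)$, so that $\nabla f_s(x)=s^{-1/2}\E[Zf(x+\sqrt sZ)]$. Apply Lemma~\ref{lem:smooth} to each block, conditioning on the others. This gives $\|\nabla f_s\|\le C\sqrt{J/s}$ everywhere. Let $Z(t)$ be a Brownian motion independent of $V$ with $Z(1)=Z$. For $s\le1/2$, split $f(V+Z)-\E f(V+Z)$ as
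\[
[f_1(V)-\E f_1(V)]+[f_s(V+Z(1-s))-f_1(V)]+[f(V+Z)-f_s(V+Z(1-s))].
\]

A Poincar\'e inequality with constant $\kappa$ implies $\Pr(|g-\E g|>x\sqrt\kappa)\le Ce^{-x/C}$ for $1$-Lipschitz $g$ (Gromov and Milman 1983; Ledoux 2001, Section 3.1). So the first term is at most $C\sqrt{J\kappa}\log(2/\delta)$ in absolute value, with probability at least $1-\delta/3$.

By It\^o's formula, the second term is the terminal value of a continuous martingale with quadratic variation at most $CJ\log(1/s)$. It is therefore at most $C\sqrt{J\log(1/s)\log(6/\delta)}$ in absolute value, with probability at least $1-\delta/3$.

The third term has mean absolute value at most $2\,\E|f(V+Z)-f(V+Z(1-s))|$. Moving one coordinate of the argument of $f$ moves $E$ along a matrix of rank at most one. Along this line $f$ is constant, or a constant plus $y'My/\|y\|^2$ with $y$ affine in the coordinate. This ratio of quadratics lies in $[-1,1]$ and, unless constant, takes each value at most twice. Its total variation is thus at most $4$. The coordinates of $Z(1-s)$ have density at most one. Replacing them one at a time by those of $Z$ bounds the mean absolute value by $8JNT\sqrt s$. Take $\sqrt s=\delta/(24JNT)$ and use Markov's inequality.
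\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:general}]
\underline{Part (i).} Condition on the $A_j,B_j$. By \eqref{zeta} it suffices to bound $F_k(\psi)=\langle W_k,\Phi_\psi(\wt E)\rangle$ uniformly in $\psi$. We may assume $T\ge2$. By \eqref{graph}, Lemma~\ref{lem:conc} applies to $F_k(\psi)$ and to $n_\psi=n_\psi(\wt E)$ for each $\psi>0$. By a limit it also applies to $n_0:=\rank(\wt E)$. Put $n_\infty:=0$. By symmetry, $\E F_k(\psi)=0$.

The function $\E n_\psi$ is continuous and non-increasing on $[0,\infty]$. Choose $0=\psi_0<\dots<\psi_q=\infty$, with $q\le T$, so that it falls by at most one between neighbors. Form the grid of points $\psi_ie^{l/T}$, for $0<i<q$ and integers $|l|\le T\log T+1$. It has $O(T^3)$ points. Let $x=C\sqrt{J(1+\kappa)}\log(2KJN/\delta)$. By a union bound, with probability at least $1-\delta$, all $|F_k|$ are at most $x$ on the grid and $n_{\psi_i}-n_{\psi_{i+1}}\le1+2x$ for all $i$.

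Work on this event. The derivative of $F_k$ in $\log\psi$ is at most $T/2$ in absolute value. So $|F_k(\psi)|\le x+1$ if $\psi$ is within a factor $T$ of some $\psi_i$ with $0<i<q$. Otherwise $T\psi_i<\psi<\psi_{i+1}/T$ for some $i$. Each non-zero singular value in $[\psi_i,\psi_{i+1}]$ then contributes at least $1/2-1/(1+T^2)\ge3/10$ to $n_{\psi_i}-n_{\psi_{i+1}}$, and at most $1/2$ to $\|\Phi_\psi\|_1$. Every other singular value contributes at most $1/T$ to $\|\Phi_\psi\|_1$. Hence $|F_k(\psi)|\le\|\Phi_\psi\|_1\le1+2(1+2x)$. This proves the bound on the score. The rate follows from \eqref{basic}, \eqref{convert}, \eqref{dtheta} and Markov's inequality.

\underline{Part (ii).} We first show that, for $\|W\|_\infty\le1$,
\begin{equation}\label{pert}
|\langle W,\Psi(\wt\Gamma_0+\wt E)-\Psi(\wt E)\rangle|\le4R_0\|\wt E\|_2/\sqrt m .
\end{equation}
By continuity we may assume that $\psi_0=\psi(\wt E)$ and $\psi_1=\psi(\wt\Gamma_0+\wt E)$ are positive. From $m\le R_0+\|\wt E\|_2^2/\psi_1^2$ and $R_0\le m/2$ we get $\psi_1^2\le2\|\wt E\|_2^2/m$. By Lemma~\ref{lem:rank}, removing $\wt\Gamma_0$ at the fixed scale $\psi_1$ changes the inner product by at most $R_0\psi_1$.

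It remains to change the scale. Let $s_r=s_r(\wt E)$ and $g_r=s_r^2/(s_r^2+\psi_0^2)$, so that $\sum_rg_r=m$. Then
\[
\|\psi_1\Phi_{\psi_1}(\wt E)-\psi_0\Phi_{\psi_0}(\wt E)\|_1=\sum_rs_r\epsilon_r,\qquad
\epsilon_r=\frac{|\psi_1^2-\psi_0^2|\,g_r}{s_r^2+\psi_1^2},
\]
and $\sum_r\epsilon_r=|n_{\psi_1}(\wt E)-m|\le R_0$. We have $\sum_rs_r^2g_r/(s_r^2+\psi_1^2)\le m$. Cauchy--Schwarz gives
\[
\sum_r\frac{g_r}{s_r^2+\psi_1^2}\ge\frac{m^2}{\|\wt E\|_2^2+m\psi_1^2}\ge\frac{m^2}{3\|\wt E\|_2^2}.
\]
So $\sum_rs_r^2\epsilon_r\le(3\|\wt E\|_2^2/m)\sum_r\epsilon_r$, and hence $\sum_rs_r\epsilon_r\le R_0\sqrt{3/m}\,\|\wt E\|_2$. This proves \eqref{pert}.

By Theorem~\ref{th:mono}(i), $\langle W_k,\Psi(\wt E)\rangle$ is a $2\sqrt{d/\theta}$-Lipschitz function of $E$. It is odd, so its second moment is at most $4\kappa d/\theta$. Also $\E\|\wt E\|_2^2\le\kappa KT^2/\theta$. With \eqref{pert} and \eqref{dtheta} we obtain $\E[\psi(U_{\beta_0})\|S(\beta_0)\|]\le C(R_0+1)\sqrt{\kappa T/N}$. The first inequalities in \eqref{basic} and \eqref{convert} finish the proof.
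\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahn, S. C., and A. R. Horenstein (2013). Eigenvalue ratio test for the number of factors. \emph{Econometrica} 81.

Arellano, M. (1987). Computing robust standard errors for within-groups estimators. \emph{Oxford Bulletin of Economics and Statistics} 49.

Armstrong, T. B., M. Weidner, and A. Zeleneev (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77.

Beyhum, J., and E. Gautier (2019). Square-root nuclear norm penalized estimator for panel data models with approximately low-rank unobserved heterogeneity. arXiv:1904.09192.

Chen, K., and H. Freeman (2026). Linear regression with common unobserved heterogeneity. arXiv:2610.25589.

Copas, J. B. (1975). On the unimodality of the likelihood for the Cauchy distribution. \emph{Biometrika} 62.

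Driscoll, J. C., and A. C. Kraay (1998). Consistent covariance matrix estimation with spatially dependent panel data. \emph{Review of Economics and Statistics} 80.

Fazel, M., H. Hindi, and S. Boyd (2003). Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. \emph{Proceedings of the American Control Conference}.

Gromov, M., and V. D. Milman (1983). A topological application of the isoperimetric inequality. \emph{American Journal of Mathematics} 105.

Higgins, A. (2021). Fixed $T$ estimation of linear panel data models with interactive fixed effects. Working paper.

Hoff, P. D. (2016). Limitations on detecting row covariance in the presence of column covariance. \emph{Journal of Multivariate Analysis} 152.

Hornstein, M., R. Fan, K. Shedden, and S. Zhou (2019). Joint mean and covariance estimation with unreplicated matrix-variate data. \emph{Journal of the American Statistical Association} 114.

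Kent, J. T., and D. E. Tyler (1991). Redescending M-estimates of multivariate location and scatter. \emph{Annals of Statistics} 19.

Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.

Moon, H. R., and M. Weidner (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. \emph{Econometrica} 83.

Moon, H. R., and M. Weidner (2026). Nuclear norm regularized estimation of panel regression models. arXiv:1810.10987, first version 2018.

Onatski, A. (2010). Determining the number of factors from empirical distribution of eigenvalues. \emph{Review of Economics and Statistics} 92.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

\endgroup
\end{document}
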